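# What Is Greedy Subspace Selection Worth? Optimal Linear Rates for One-Sided Low-Rank Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) methods update an $m\times n$ weight matrix along $UV^\top$, where $V$ is a fresh Gaussian matrix with $r$ columns. LOZO+ tries to align $U$ with the dominant gradient subspace by keeping productive columns and resampling the others. We ask how much perfect selection would gain, and how much of that gain keeping and resampling can realize. We answer both questions for the almost-sure, long-run linear rate of convergence to a fixed target, for momentum-free methods with fixed $r$ and large $n$. If $U$ and the step sizes are unrestricted and the initial error has rank $s$, the optimal rate is asymptotic to $1/(s(n-s))$ for $s\le n/2$ and to $4/n^2$ otherwise. For $r=1$ and $n\ge 2s+3$ we find it exactly. If $U$ starts uniformly random and its columns can only be kept or resampled, the optimal rate is $(1+o(1))/(mn)$, even from a rank-one error. Both upper bounds hold for every loss. On an isotropic quadratic with a square, full-rank initial error, perfect selection is therefore worth a factor of 4 over blind resampling, whereas retention is worth a factor tending to 1.

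## 1. Introduction

ZO optimization makes it possible to fine-tune large language models (LLMs) with forward passes alone (Malladi et al., 2023). Since LLM gradients are approximately low-rank, LOZO (Chen et al., 2024) uses low-rank perturbations, with one factor held for several iterations and the other drawn afresh.

LOZO+ adds feedback to this scheme. It periodically tests each column of the held factor $U$, keeps the columns that reduced the loss sufficiently, and replaces the rest by random orthonormal vectors. Its convergence bound is proportional to $1/\rho^2$, where $\rho^2$ is the average fraction of squared gradient norm captured by $U$. A random subspace has $\rho^2\approx r/m$, so the bound leaves room for a speedup of $m/r$.

However, the method's own updates change the gradient whose structure it exploits. This raises two questions. *How fast could the method converge if the subspace were selected perfectly? How much of that speed can be reached by keeping and resampling columns?*

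We answer them by tracking volumes spanned by the rows of the error matrix. Our results concern the long-run linear rate of momentum-free methods with fixed rank $r$ and large $n$. Our contributions are as follows:

- We determine the optimal rate over all subspace and step-size rules, including rules that know the target. It has a phase transition at error rank $n/2$. An over-relaxed step along the dominant singular vector of the error attains it asymptotically (Theorem 5.3).
- We prove that no keep-or-resample rule with a random initial basis exceeds $(1+O(n^{-1/5}))/(mn)$. Blind resampling already attains $1/(mn)$ on the isotropic quadratic (Theorem 5.4).
- We derive a bound at finite accuracy (Proposition 5.5). On strongly convex quadratics, we also bound the long-run alignment at the largest step size allowed by the LOZO+ analysis (Corollary 5.6).

## 2. Related Work

**Low-rank Zeroth-order Optimization.** LOZO and SubZero (Yu et al., 2025) use random subspaces. Park et al. (2025) show that a broad class of non-adaptive random projections has the same expected alignment with the Hessian, and suggest that adaptive selection may do better. AGZO (Lin et al., 2026) selects one factor from activations and proves a one-step gain in cosine similarity. LOZO+ and AdaSub-ZO (Tong & Chen, 2026) bound convergence in terms of the alignment achieved. These analyses do not determine the best rate that selection can sustain.

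**Lower Bounds for Random Search.** Search along isotropic directions in $\mathbb R^d$ has linear rate $O(1/d)$, whatever the step sizes (Jägersküpper, 2007; Jebalia et al., 2008). This is the case $m=1$ of our problem. Adaptive selection destroys isotropy, and applying the classical bound to a single row gives only $O(1/n)$. Theorem 5.3 improves this by a factor of order $s$. Oracle lower bounds (e.g., Wu et al., 2026) concern algorithms that must discover the solution, whereas our selection rules may know it.

**Volume Arguments.** Computing Lyapunov exponents from the growth of volumes is classical (Newman, 1986). Our comparison of neighboring volumes is in the spirit of Eskin et al. (1998). The weights in our analysis of retention are those of volume sampling (Deshpande & Rademacher, 2010).

## 3. Preliminaries

### 3.1. One-sided Low-rank Methods

We consider iterations
$$W_{t+1}=W_t+\alpha_tU_tV_t^\top,\qquad U_t\in\mathbb R^{m\times r},\quad V_t\in\mathbb R^{n\times r},\quad\alpha_t\in\mathbb R.\tag{1}$$
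We call them *one-sided* because $U_t$ is selected while $V_t$ is Gaussian. In LOZO+, $\alpha_t$ is $-\eta/r$ times a two-point difference quotient. Each matrix layer of LOZO, LOZO+ and AGZO follows Eq. (1), up to transposition.

### 3.2. Linear Rate

Fix deterministic matrices $W_0\ne W^*$. Write $E_t=W_t-W^*$ and $s=\operatorname{rank}E_0$. The *linear rate* of a run is
$$\Lambda=\limsup_{T\to\infty}\,-\frac1T\log\|E_T\|_F^2 .$$
Our benchmark is the *isotropic quadratic* $\frac12\|W-W^*\|_F^2$, whose gradient at $W_t$ is $E_t$. Singular values are denoted $\sigma_1\ge\sigma_2\ge\cdots$.

The rates involve the effective dimension
$$D(s,n)=\max_{0\le x\le s}x(n-x)=\begin{cases}s(n-s),&s\le n/2,\\ n^2/4,&s\ge n/2,\end{cases}$$
and, for independent chi-square variables, the constant
$$c(q)=\mathbb E\log\Big(1+\frac{\chi_1^2}{\chi_q^2}\Big)=\int_0^\infty\frac{2e^{-qx}}{1+e^{-x}}\,dx .$$
This is the difference of the digamma function at $(q+1)/2$ and $q/2$. Since $1\le 2/(1+e^{-x})\le e^{x/2}$, we have $1/q\le c(q)\le1/(q-\frac12)$. We set $c_1=c$, and $c_r(q)=1/q+18r^4/q^2$ for $r\ge2$ and $q\ge2r+6$.

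## 4. Methods

### 4.1. From Alignment to Volume

**Why Alignment Is Insufficient.** Consider the potential
$$\Psi_k(E)=\sum_{j\le k}\log\sigma_j^2(E).$$
Informally, a rank-one step moves one of $k$ rows along a random line. The volume depends on the part of that row orthogonal to the others, which lies in a space of dimension $n-k+1$. A random line reduces its squared length by a fraction of about $1/(n-k)$, *whichever row is selected*. The top $k$ singular values share this budget. The rate is therefore at most about $1/(k(n-k))$, a bound that is strongest at $k=n/2$.

### 4.2. Ideal Greedy Selection

Algorithm 1 idealizes LOZO+ by letting an oracle supply the dominant direction. On the isotropic quadratic, $u^\top E_tv$ equals the two-point difference quotient along $uv^\top$, and $\gamma=1$ is exact line search.

> **Algorithm 1** Ideal greedy selection
>
> **Require:** $W_0$ and a relaxation parameter $\gamma\in(0,2)$. For $t=0,1,\dots$:
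> 1. Obtain a top left singular vector $u$ of $E_t$.
> 2. Sample $v\sim\mathcal N(0,I_n)$.
> 3. Set $W_{t+1}=W_t-\gamma\,(u^\top E_tv)\,uv^\top/\|v\|^2$.

## 5. Convergence Analysis

Our assumptions concern only the sampling. All proofs are in Appendix A.

**Assumption 5.1 (Fresh right factor).** For some filtration $(\mathcal H_t)$, the matrices $W_t,U_t$ are $\mathcal H_t$-measurable. The matrix $V_t$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $\mathcal H_t$. Both $V_t$ and $\alpha_t$ are $\mathcal H_{t+1}$-measurable.

Thus $U_t$ and $\alpha_t$ may use the loss, its gradients and $W^*$. The step size may also use $V_t$.

**Assumption 5.2 (Keep or resample).** $U_0$ is a uniformly random orthonormal $r$-frame. After each step, an arbitrarily chosen set of columns is discarded. They are replaced one at a time. Conditionally on the entire past, each new column is uniform among the unit vectors orthogonal to the columns then held.

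This covers LOZO+ with a random initial basis, for every threshold schedule and every interval.

Let $\Lambda_r^*$ be the least constant that bounds $\Lambda$ almost surely for all methods satisfying Assumption 5.1.

**Theorem 5.3 (Value of perfect selection).** *Let $n\ge3$.*

1. *For $r=1$,*
$$\frac1{D(s,n+3)}\le\Lambda_1^*\le\frac1{D(s,n-2)}.$$
*Algorithm 1 almost surely achieves at least the left side with $\gamma=\frac{n+2}{n+3-\bar s}$, where $\bar s=\min\{s,\frac{n+3}2\}$.*
2. *If $n\ge2s+3$, then $\Lambda_1^*=c(n-s)/s$, and this rate is attained.*
3. *For every fixed $r$, uniformly in $m$ and $s$ as $n\to\infty$,*
$$\Lambda_r^*=\frac{1+O_r(1/n)}{D(s,n)}.$$
4. *Algorithm 1 with $\gamma=1$ has $\Lambda=(1+O(1/n))\,\frac{n+s}{sn^2}$ almost surely.*

**Theorem 5.4 (Value of retention).** *For each $r$ there are constants $C_r,n_r$ such that the following holds for all $n\ge n_r$, $m\ge r$ and $E_0\ne0$. Under Assumptions 5.1 and 5.2, almost surely,*
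$$\Lambda\le\frac{1+C_rn^{-1/5}}{mn}.$$
*On the isotropic quadratic, resampling all columns at every step and using exact line search gives $\Lambda\ge1/(mn)$ almost surely.*

Approximate low rank can still help at finite accuracy. To quantify this, write $\sigma_j=\sigma_j(E_0)$. For $k\le s$ and $0<\delta<\sum_{j\le k}\sigma_j^2$, define
$$H_k(\delta)=\sum_{j\le k}\log_+\frac{\sigma_j^2}{\theta},\qquad\text{where}\quad\sum_{j\le k}\min\{\sigma_j^2,\theta\}=\delta .$$
This is the reverse water-filling formula of rate-distortion theory. Let $\tau$ be the first time at which $\|E_t\|_F^2\le\delta$.

**Proposition 5.5.** *Under Assumption 5.1, $\mathbb E\tau\ge H_k(\delta)/c_r(n-k)$ whenever the right side is defined. If $n\ge9$, a method with $r=1$ that knows $W^*$ has $\mathbb E\tau\le nH_s(\delta)+12s$.*

**Corollary 5.6 (Sustainable alignment).** *Let $F$ be a quadratic with minimizer $W^*$ and Hessian spectrum in $[\mu,L]$, where $\mu>0$. Under Assumption 5.1, let $U_t^\top U_t=I_r$ and use the noise-free LOZO+ step*
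$$\alpha_t=-\frac\eta r\langle\nabla F(W_t),U_tV_t^\top\rangle,\qquad\eta=\frac r{4L(nr+2)}.$$
*Put $\rho_t=\|U_t^\top\nabla F(W_t)\|_F/\|\nabla F(W_t)\|_F$. If $n$ is large enough in terms of $r$, then almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\rho_t^2\le10\,\frac L\mu\cdot\frac rs .$$
*If Assumption 5.2 also holds, the right side can be replaced by $3(L/\mu)\,r/m$.*

**Remark 5.7 (Scope).** The upper bounds on $\Lambda$ hold for every loss, but they measure distance to one fixed matrix. On ill-conditioned losses, blind sampling can be slower than $1/(mn)$, and selection may recover part of that difference. Our results also allow gains over short horizons, such as those reported for LOZO+. They do not cover momentum, several directions per update, or selection of both factors.

## 6. Comparison of Selection Rules

Table 1 evaluates the theorems on the isotropic quadratic. All entries are proved; we report no experiments.

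*Table 1. The speedup $mn\Lambda$, up to a factor $1+o(1)$, for full-rank $E_0$, $m\le n$, fixed $r$ and $n\to\infty$.*

| Subspace rule | Step size | Speedup | At $m=n$ |
|---|---|---|---|
| Full resampling | Exact line search | $1$ | 1 |
| Best keep-or-resample rule | Best possible | $1$ | 1 |
| Dominant singular vector | Exact line search | $1+m/n$ | 2 |
| Best possible | Best possible | $\frac n{n-m}$ if $m\le\frac n2$, otherwise $\frac{4m}n$ | 4 |

On square matrices, exact line search loses half of the attainable rate. The relaxation in Theorem 5.3 is then $\gamma=2-2/(n+3)$, so each step is almost a reflection. When $E_0$ has rank one, the two selection models differ by a factor asymptotic to $m$: an oracle attains about $1/n$, while retention remains at about $1/(mn)$.

## 7. Conclusion

We determined the long-run value of subspace selection for one-sided, momentum-free ZO methods of fixed rank and large width. Perfect selection reduces the effective dimension from $mn$ to $D(s,n)$. Keeping and resampling random columns leaves it at $mn$ to leading order. The best finite-horizon gain from retention remains open.

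## A. Proofs

Write $\Gamma(X)=\det(XX^\top)$, and let $X_I$ consist of the rows of $X$ indexed by $I$. Let $\mathsf e_k(M)$ be the sum of the principal $k\times k$ minors of $M$. It equals the $k$-th elementary symmetric polynomial of the eigenvalues. We use two standard facts.

**(M)** If adapted random variables have conditional means at most $a$ and uniformly bounded second moments, their averages have limit superior at most $a$ almost surely. This is the martingale strong law.

**(LM)** Let $\pi_i\in[0,1]$ have sum $a>0$, and let $Q=\sum_i\pi_i\xi_i^2$ with independent standard normal $\xi_i$. Each of the events $Q\ge a+2\sqrt{ax}+2x$ and $Q\le a-2\sqrt{ax}$ has probability at most $e^{-x}$ (Laurent & Massart, 2000, Lemma 1).

### A.1. The Volume Bound

**Lemma A.1.** *Let $X\in\mathbb R^{k\times n}$ have rank $k$, with $q=n-k\ge1$. Let $B\in\mathbb R^{k\times r}$, and let $V\in\mathbb R^{n\times r}$ be standard Gaussian. Define*
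$$\ell=-\log\inf_{\alpha\in\mathbb R}\frac{\Gamma(X+\alpha BV^\top)}{\Gamma(X)}\ge0.$$
*If $r=1$ and $B\ne0$, then $\ell$ is distributed as $\log(1+\chi_1^2/\chi_q^2)$. For any $r$ with $q\ge2r+6$,*
$$\mathbb E\ell^2\le12r^4/q^2,\qquad\mathbb E\ell\le1/q+18r^4/q^2 .$$

*Proof.* We may assume $p=\operatorname{rank}B\ge1$. The ratio is invariant under invertible row operations applied to $X$ and $B$ together. We may therefore assume that only the first $p$ rows move, along independent standard Gaussian vectors.

Project these rows orthogonally to the other $k-p$ rows, into a space of dimension $d=q+p$. Orthonormalize the projected rows of $X$, and diagonalize the coefficient of the Gaussian matrix by an SVD. The ratio becomes
$$\Gamma(J+\alpha AZ)=:\det(I+N),\qquad J=[I_p\ \ 0].$$
Here $I+N$ is the Gram matrix, $A$ is deterministic, diagonal and invertible, and $Z=[Z_1\ Z_2]\in\mathbb R^{p\times d}$ is standard Gaussian with $Z_1$ square. For $p=1$, the infimum is $\|Z_2\|^2/\|Z\|^2$, which proves the first claim.

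Projecting the rows of $J+\alpha AZ$ orthogonally to those of $Z$ gives
$$I+N\succeq I-Z_1^\top(ZZ^\top)^{-1}Z_1.\tag{2}$$
Put $S=Z_2Z_2^\top$. The right side has determinant $e^{-\bar\ell}$, where
$$\bar\ell=\log\det(I+Z_1^\top S^{-1}Z_1)\le\operatorname{tr}(Z_1^\top S^{-1}Z_1).$$
Thus $\ell\le\bar\ell$. Each of the $p$ terms in this trace has Hotelling's distribution $\chi_p^2/\chi_{q-p+1}^2$. Hence
$$\mathbb E\bar\ell^{\,2}\le\frac{p^3(p+2)}{(q-p-1)(q-p-3)}\le\frac{12r^4}{q^2}.$$

For the mean, define
$$a=\frac{(\operatorname{tr}AZ_1)^2}{\|AZ\|_F^2},\qquad b=\operatorname{tr}\big(Z_1^\top(ZZ^\top)^{-1}Z_1\big)\le\bar\ell .$$
Then $\operatorname{tr}N=2\alpha\operatorname{tr}(AZ_1)+\alpha^2\|AZ\|_F^2\ge-a$. Let $N_+$ and $N_-$ be the sums of the positive and negative parts of the eigenvalues of $N$. Eq. (2) gives $N_-\le b$. If $b<1$,
$$\det(I+N)\ge(1+N_+)(1-N_-)=1+(1-N_-)\operatorname{tr}N-N_-^2\ge1-a-b^2 .$$
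The resulting bound is trivial if $b\ge1$. Therefore
$$\ell\le1-e^{-\ell}+\ell^2/2\le a+\tfrac32\bar\ell^{\,2}.$$
The cross terms of $\mathbb Ea$ vanish on changing the sign of a row of $Z$. Exchangeability within each row then gives $\mathbb Ea=1/d\le1/q$. ∎

**Lemma A.2.** *Suppose Assumption 5.1 holds and $c_r(n-k)$ is defined. If $\operatorname{rank}E_t\ge k$, then*
$$\Psi_k(E_{t+1})\ge\Psi_k(E_t)-\ell_t,\qquad\ell_t\ge0,\qquad\mathbb E[\ell_t\mid\mathcal H_t]\le c_r(n-k).$$
*Moreover, $\Lambda\le c_r(n-k)/k$ almost surely on the event that $\operatorname{rank}E_t\ge k$ for some $t$.*

*Proof.* We have $\Psi_k(E)=\max_Q\log\Gamma(Q^\top E)$, where $Q$ ranges over orthonormal $k$-frames. Choose a maximizer for $E_t$ and apply Lemma A.1 with $X=Q^\top E_t$ and $B=Q^\top U_t$. The last claim follows from (M) and $\Psi_k(E)\le k\log\|E\|_F^2$. ∎

### A.2. The Rate of Ideal Greedy Selection

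Let $u_t$ be a top left singular vector of $E_t$. Let $z_t$ be the coordinates of $v_t$ in a corresponding ordered right singular basis. Then the $z_t$ are i.i.d. standard Gaussian. Consider steps $\alpha_t=\sigma_1(E_t)\varphi(z_t)$ for a fixed function $\varphi$, and define
$$w=e_1+\varphi(z)z,\qquad R_k=w_1^2+\sum_{j>k}w_j^2,\qquad\lambda_k=-\mathbb E\log R_k .$$

**Lemma A.3.** *If $\log R_k$ is integrable for every $k\le s$, then $\Lambda=\min_{1\le k\le s}\lambda_k/k$ almost surely.*

*Proof.* In the singular bases of $E_t$, the nonzero rows of $E_{t+1}$ are $\sigma_1w,\sigma_2e_2,\dots,\sigma_se_s$. The first $k$ have Gram determinant $R_{k,t}\,e^{\Psi_k(E_t)}$. So the rank stays $s$, and
$$\Psi_k(E_{t+1})\ge\Psi_k(E_t)+\log R_{k,t}.$$
The strong law gives $\Lambda\le\lambda_k/k$.

For the converse, use $e^{\Psi_k(E)}\le\sum_{|I|=k}\Gamma(E_I)$ and bound the terms with $I\ne\{1,\dots,k\}$ by Hadamard's inequality. This gives
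$$\Psi_k(E_{t+1})-\Psi_k(E_t)\le\log\Big(R_{k,t}+2^s\max\{1,R_{1,t}\}\frac{\sigma_{k+1}^2(E_t)}{\sigma_k^2(E_t)}\Big),\tag{3}$$
where $\sigma_{s+1}=0$. Fix $\lambda<\min_k\lambda_k/k$. Define $G_0=0$ and
$$G_k(t)=\Psi_k(E_t)+k\lambda t,\qquad Y_{k,t}(\delta)=k\lambda+\log\big(R_{k,t}+2^s\delta\max\{1,R_{1,t}\}\big).$$
By dominated convergence, we can choose $\delta\in(0,1)$ so that every $Y_{k,t}(\delta)$ has negative mean. The strong law then gives, almost surely,
$$\max_{0\le a\le b\le T}\sum_{a\le t<b}Y_{k,t}(\delta)=o(T),\qquad\max_{t\le T}|Y_{k,t}(1)|=o(T).\tag{4}$$

Let $g_k=\limsup_T\max_{t\le T}G_k(t)/T$. Eq. (3) shows that $0\le g_k<\infty$. Together with Eq. (4), it also gives $g_s=0$.

Now take $0<k<s$ and $t\le T$. Let $t'\le t$ be the last time at which $\sigma_{k+1}^2>\delta\sigma_k^2$. At that time,
$$2G_k(t')-G_{k-1}(t')-G_{k+1}(t')=\log(\sigma_k^2/\sigma_{k+1}^2)<\log(1/\delta).$$
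By Eqs. (3) and (4), $G_k(t)\le G_k(t')+o(T)$ uniformly in $t$. If no such time exists, then $G_k(t)\le G_k(0)+o(T)$. It follows that $2g_k\le g_{k-1}+g_{k+1}$.

A nonnegative convex sequence with $g_0=g_s=0$ vanishes. Since $g_1=0$ and $\|E_t\|_F^2\le s\sigma_1^2(E_t)$, we obtain $\Lambda\ge\lambda$. ∎

**Proof of Theorem 5.3.**

*Upper bounds.* Take $k=\min\{s,\lfloor(n-1)/2\rfloor\}$, for which $k(n-1-k)\ge D(s,n-2)$. Lemma A.2 gives the upper bound in part 1. For large $n$ it also gives
$$\Lambda_r^*\le\frac{1+36r^4/n}{D(s,n-2)}.$$
Taking $k=s$ gives the upper bound in part 2.

*Lower bounds in parts 1 and 3.* Algorithm 1 has $\varphi(z)=-\gamma z_1/\|z\|^2$. With $\omega=z/\|z\|$,
$$R_k=1-\gamma(2-\gamma)\omega_1^2-\gamma^2\omega_1^2\sum_{j=2}^k\omega_j^2 .$$
We have $(1-\gamma\omega_1^2)^2\le R_k\le1$. Since $\omega_1$ has bounded density, $\log R_k$ is integrable. Moreover,
$$\lambda_k\ge1-\mathbb ER_k=\frac{\gamma(2-\gamma)}n+\frac{\gamma^2(k-1)}{n(n+2)}.\tag{5}$$
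For $k\le s$, either $k\le\bar s$ or $n+3-2\bar s=0$. The stated $\gamma$ therefore gives
$$\frac{\lambda_k}k\ge\frac{\gamma^2}{n(n+2)}\Big(1+\frac{n+3-2\bar s}k\Big)\ge\frac{n+2}{n\,\bar s(n+3-\bar s)}\ge\frac1{D(s,n+3)}.$$
Lemma A.3 proves part 1. Part 3 follows by padding $U_t$ with zero columns, because $D(s,n+O(1))=(1+O(1/n))D(s,n)$.

*Lower bound in part 2.* Put $q=n-s\ge s+3$ and $Q=\sum_{j>s}z_j^2$. Choose $\varphi(z)=-z_1/(z_1^2+Q)$. Then $R_s=Q/(z_1^2+Q)$, so $\lambda_s=c(q)$. For $k<s$,
$$\frac{R_k}{R_s}=1+\Big(\frac1Q-\frac1{z_1^2+Q}\Big)\sum_{k<j\le s}z_j^2 .$$
This identity shows that $\log R_k$ is integrable. Using $\mathbb E[1/\chi_q^2]=1/(q-2)$, it also gives
$$\lambda_k\ge c(q)-\frac{s-k}{(q-1)(q-2)}\ge\frac ks\,c(q).$$
The last step holds because $(q-1)(q-2)\ge qs\ge s/c(q)$. Lemma A.3 yields $\Lambda=c(q)/s$.

*Part 4.* For $\gamma=1$, the gap in Eq. (5) is at most
$$\tfrac12\mathbb E\log^2R_k\le2\,\mathbb E\log^2(1-\omega_1^2)=O(n^{-2}).$$
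Thus $\lambda_k=(1+O(1/n))(n+k)/n^2$ uniformly in $k$, and Lemma A.3 applies. ∎

### A.3. Keeping and Resampling

Throughout this subsection, Assumptions 5.1 and 5.2 hold, $n$ is large, and implied constants depend only on $r$. We first show that a converging run must raise the rank of its error.

**Lemma A.4.** *Almost surely on $\{\Lambda>0\}$, some $E_t$ has rank at least $\min\{m,n-r+1\}$.*

*Proof.* Let $x$ be a nonzero column of $E_0$. We claim that, almost surely, no proper subspace spanned by finitely many drawn vectors contains $x$.

Fix a finite deterministic pattern of discards. For a method that follows it, the joint law of the drawn vectors is rotation invariant, so the claim holds for those vectors. The actual method can be coupled to agree with this one on the event that it follows the pattern. There are countably many patterns, which proves the claim.

If $\operatorname{rank}E_t\le n-r$, then $V_t^\top$ almost surely maps $\ker E_t$ onto $\mathbb R^r$. Every nonzero step then satisfies
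$$\operatorname{col}E_{t+1}=\operatorname{col}E_t+\operatorname{col}U_t .$$
Suppose the rank never exceeds $\min\{m-1,n-r\}$. Then the vectors used in nonzero steps span a proper subspace $\mathcal C$. All columns of $E_t-E_0$ lie in $\mathcal C$, while $x\notin\mathcal C$. Hence $E_t$ stays bounded away from zero, and $\Lambda\le0$. ∎

For the next two lemmas, assume $m\ge n^{3/4}$ and set
$$\varepsilon=n^{-1/5},\qquad k=\lceil\sqrt n\rceil,\qquad\kappa=(1+\varepsilon)k/m=O(n^{-1/4}).$$

A retained column can become strongly correlated with $E_t$. We therefore use a volume potential that caps the weight of each held column.

Let $\mathcal U$ be the set of held columns. Express the rows of $E$ in an orthonormal basis extending $\mathcal U$. For $S\subseteq\mathcal U$, define
$$\Omega_S=\sum_{|I|=k,\ I\cap\mathcal U=S}\Gamma(E_I)=\Gamma(E_S)\,\mathsf e_{k-|S|}(M_S).\tag{6}$$
Here $\Gamma(E_\emptyset)=1$, and $M_S$ is the Gram matrix of the rows outside $\mathcal U$ after projection orthogonally to the rows in $S$. In particular, $\Omega_S$ does not depend on how the basis is extended. Set
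$$\Phi=\max_p\sum_{S\subseteq\mathcal U}p_S\log\frac{\Omega_S}{p_S},$$
where $p$ ranges over probability vectors such that
$$\sum_{S\supseteq A}p_S\le\kappa^{|A|}\quad\text{for every }A\subseteq\mathcal U.\tag{7}$$
Terms with $p_S=0$ are zero. The point mass at $\emptyset$ and Jensen's inequality give
$$\log\Omega_\emptyset\le\Phi\le\log\mathsf e_k(EE^\top)\le k\log\|E\|_F^2.\tag{8}$$

In the next two lemmas, $\Phi$ is finite and $p$ is its maximizer. Primes denote updated quantities, and expectations are conditional on the past.

**Lemma A.5.** *Discarding a column does not decrease $\Phi$. Drawing a new column decreases $\Phi$ by at most a nonnegative variable with mean $O(\kappa/n^2)$ and bounded second moment.*

*Proof.* When $u$ is discarded, $\Omega_S'=\Omega_S+\Omega_{S\cup\{u\}}$. Merge the entries of $p$ in the same way. This preserves Eq. (7), and the log-sum inequality gives the first claim.

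Now let $u$ be a new column, uniform in a space of dimension $m'\ge m-r$. Fix $S$ with $p_S>0$, and diagonalize $M_S=\operatorname{diag}(x_i)$. The compression of $M_S$ to $u^\perp$ has the same nonzero eigenvalues as $M_S^{1/2}(I-uu^\top)M_S^{1/2}$. The principal minor of the latter on an index set $J$ is $(1-\sum_{i\in J}u_i^2)\prod_{i\in J}x_i$. By Eq. (6),
$$\Omega_S'=(1-h_S)\Omega_S,\qquad\Omega'_{S\cup\{u\}}=h_S\Omega_S,\qquad h_S=\sum_i\pi_iu_i^2,$$
where the $\pi_i\in[0,1]$ do not depend on $u$ and sum to $k-|S|$.

If $h_S\le\kappa$, split $p_S$ between $S$ and $S\cup\{u\}$ in proportions $1-h_S$ and $h_S$. Otherwise leave all of it on $S$. This preserves Eq. (7), so
$$\Phi-\Phi'\le\sum_Sp_S\,\frac{h_S}{1-h_S}\,\mathbf 1\{h_S>\kappa\}.$$

Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian, and apply (LM) with $x=\varepsilon^2k/100\ge n^{1/10}/100$. With probability at least $1-2e^{-x}$,
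$$h_S\le\frac{k(1+\varepsilon/5+\varepsilon^2/50)}{m'(1-\varepsilon/5)}\le\kappa .$$
Also,
$$\frac{h_S}{1-h_S}=\frac{\sum_i\pi_i\xi_i^2}{\sum_i(1-\pi_i)\xi_i^2}.$$
The numerator has $L^4$ norm $O(k)$. At least $m'-2k\ge m/2$ of the $\pi_i$ are at most $1/2$, so the reciprocal of the denominator has $L^4$ norm $O(1/m)$. The ratio thus has $L^2$ norm $O(\kappa)$. By Cauchy–Schwarz, the mean decrease is $O(\kappa e^{-x/2})$. ∎

**Lemma A.6.** *A step of any size decreases $\Phi$ by at most a nonnegative variable with mean at most $(1+O(\varepsilon))\kappa/n$ and bounded second moment.*

*Proof.* Keeping $p$ fixed gives
$$\Phi-\Phi'\le\sup_\alpha\Big[-\sum_Sp_S\log\frac{\Omega_S'}{\Omega_S}\Big].\tag{9}$$
Apply Lemma A.1 to each nonzero term of Eq. (6), obtaining variables $\ell_I$. Let $K_S$ be their average with weights $\Gamma(E_I)/\Omega_S$. Jensen's inequality gives $\log(\Omega_S'/\Omega_S)\ge-K_S$ for all $\alpha$, and $\mathbb EK_S^2=O(n^{-2})$. This bounds the second moment of the right side of Eq. (9).

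The term $S=\emptyset$ vanishes. By Eq. (7), the sets with $|S|\ge2$ have total weight at most $r^2\kappa^2$, so they contribute $O(\kappa^2/n)$ to the mean.

It remains to treat the singletons of positive weight. For these, put
$$w_i=p_{\{i\}}/\kappa\in(0,1],\qquad y_i=\log(\Omega'_{\{i\}}/\Omega_{\{i\}}),\qquad K=\sum_iK_{\{i\}}.$$
Let $\delta=n^{-1/2}$ and $\mathcal G=\{i:w_i\ge\delta\}$, and define
$$a=\sup_\alpha\sum_{i\in\mathcal G}w_i(1-e^{y_i})\in[0,r].$$
We claim that for every $\alpha$,
$$-\sum_iw_iy_i\le a+2K^2/\delta+\delta K.\tag{10}$$

Indices outside $\mathcal G$ contribute at most $\delta K$. Let $Y=\sum_{\mathcal G}w_iy_i$, so that $Y\ge-K$. The claim is immediate if $Y\ge0$ or $K>\delta$. Otherwise, the positive parts and the negative parts of the terms of $Y$ each sum to at most $K$. Hence $|y_i|\le K/\delta\le1$ on $\mathcal G$. The inequality $e^y-1-y\le y^2$ for $|y|\le1$ then gives $-Y\le a+2K^2/\delta$, proving Eq. (10).

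The last two terms of Eq. (10) have mean $O(n^{-3/2})$. To bound $\mathbb Ea$, assume $\mathcal G\ne\emptyset$. Let $g_i$ be row $i$ of $E$, and let $v_i$ be the corresponding column of $V$. Then
$$\Omega_{\{i\}}=\sum_J\Gamma(E_J)\|P_Jg_i\|^2 ,$$
where $J$ ranges over the $(k-1)$-subsets outside $\mathcal U$ and $P_J$ projects orthogonally to their rows.

Let $B$ be the average of the $P_J$ with weights proportional to $\Gamma(E_J)$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B=n-k+1$. The step leaves $B$ unchanged and replaces $g_i$ by $g_i+\alpha v_i$. With $\beta_i=g_i^\top Bg_i$, maximizing a quadratic in $\alpha$ gives
$$a=\frac{\big(\sum_{\mathcal G}(w_i/\beta_i)\,g_i^\top Bv_i\big)^2}{\sum_{\mathcal G}(w_i/\beta_i)\,v_i^\top Bv_i}.$$
The numerator has mean at most $\sum_{\mathcal G}w_i/\beta_i$, because $B^2\preceq B$ and $w_i\le1$. By (LM), with probability at least $1-r/n^2$, every $v_i^\top Bv_i$ exceeds $n-k-3\sqrt{n\log n}$. Therefore
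$$\mathbb Ea\le\frac1{n-k-3\sqrt{n\log n}}+\frac{r^2}{n^2}=\frac{1+O(\varepsilon)}n .$$
Multiplying Eq. (10) by $\kappa$ completes the proof. ∎

**Proof of Theorem 5.4.** By Lemma A.4, it suffices to work, for each $t_0$, on the event that $\operatorname{rank}E_{t_0}\ge\min\{m,n-r+1\}$.

If $m<n^{3/4}$, Lemma A.2 with $k=m$ gives $\Lambda\le(1+O(n^{-1/4}))/(mn)$.

If $m\ge n^{3/4}$, then $\operatorname{rank}E_{t_0}\ge k+r$. So $\Omega_\emptyset>0$, and $\Phi$ is finite at time $t_0$. Each iteration consists of one step, some discards and at most $r$ draws. Lemmas A.5 and A.6, together with (M) and Eq. (8), give
$$\Lambda\le\frac{(1+O(\varepsilon))\kappa}{kn}=\frac{1+O(\varepsilon)}{mn}.$$

Finally, exact line search on the isotropic quadratic decreases $\|E\|_F^2$ by $\langle E,UV^\top\rangle^2/\|V\|_F^2$. For a fresh uniform frame, this has mean $\|E\|_F^2/(mn)$. Thus $(1-\frac1{mn})^{-t}\|E_t\|_F^2$ is a nonnegative martingale in its own filtration. It is almost surely bounded, so $\Lambda\ge1/(mn)$. ∎

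### A.4. Finite Accuracy and Alignment

**Proof of Proposition 5.5.** Put $w_j=\min\{\sigma_j^2/\theta,1\}$ for $j\le k$, and $w_{k+1}=0$. These weights are nonincreasing and $w_1=1$. Hence
$$\Psi(E)=\sum_{j\le k}w_j\log\frac{\sigma_j^2(E)}{\theta w_j}$$
is a convex combination of $\Psi_1,\dots,\Psi_k$ plus a constant. We have $\Psi(E_0)=H_k(\delta)$. The inequality $\log x\le x-1$ gives
$$\Psi(E_\tau)\le(\|E_\tau\|_F^2-\delta)/\theta\le0 .$$
By Lemma A.2, each step decreases $\Psi$ by at most a nonnegative variable of conditional mean at most $c_r(n-k)$. Summing over $t<\tau$ and taking expectations proves the lower bound.

For the upper bound, fix the left singular basis of $E_0$. Apply exact line search to each row in turn, until its squared norm is at most $\theta$. The logarithmic decreases $\ell$ are i.i.d., with $\mathbb E\ell\ge1/(n-1)$ and $\mathbb E\ell^2\le12/(n-1)^2$ by Lemma A.1.

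For i.i.d. nonnegative increments, the expected overshoot of any level is at most $\mathbb E\ell^2/\mathbb E\ell$ (Lorden, 1970). By Wald's identity, row $j$ needs at most $n\log_+(\sigma_j^2/\theta)+12$ steps in expectation. Summing over the $s$ rows completes the proof. ∎

**Proof of Corollary 5.6.** Let $h=\eta/r$ and $f_t=F(W_t)-F(W^*)$. As in the LOZO+ analysis, smoothness and the Gaussian fourth-moment identity give
$$\mathbb E[f_{t+1}\mid\mathcal H_t]\le f_t-\Big(h-\frac{Lh^2(nr+2)}2\Big)\rho_t^2\|\nabla F(W_t)\|_F^2\le\Big(1-\frac74h\mu\rho_t^2\Big)f_t .$$
Thus $f_T\exp(\frac74h\mu\sum_{t<T}\rho_t^2)$ is a nonnegative supermartingale, and it is almost surely bounded. Since $f_T\ge\frac\mu2\|E_T\|_F^2$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\rho_t^2\le\frac{16}7\cdot\frac L\mu\,(nr+2)\,\Lambda .$$
The first claim follows from Theorem 5.3 and $D(s,n)\ge sn/4$. The second follows from Theorem 5.4. ∎
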